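# Potential-Field Robot Deployment in Convex Rooms: A Two-Scale Law up to Walls and Corners, and Order-Optimal Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guide robots can direct an evacuation only where their signs are seen. A standard way to spread them is to let them repel one another with the potential $1/r$ and be repelled by the walls. Such a team settles at a local equilibrium, and its coverage is usually assumed. We prove coverage for every bounded convex planar room without interior obstacles, when all pairs of robots interact and the wall potential is of inverse-distance type. Every equilibrium of $n$ robots with positive semidefinite Hessian has $n\mu_*(B)+O\big((1+n\mu_*(B))^{1-\gamma}\big)$ robots in each disc $B$ centered in the closed room. Here $\gamma>0$, and $\mu_*$ is the electrostatic equilibrium measure of the room. This law holds down to the scale of one robot, also at walls and corners. If the wall potential is real analytic, it follows that $O(R_0^{-2})$ robots of range $R_0$ eventually cover the room from almost every initial state. This order is optimal. The constants depend on the room and the wall potential and are not explicit.

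## I. Introduction

In a robot-guided evacuation, the robots must first spread out so that every evacuee is within reach of one of them. Zheng et al. [1] use the potential-field controller of Howard, Matarić and Sukhatme [2] for this task. Both stability theorems in [1] assume that the controller eventually covers the room (Assumption 2 there). The authors size the team by dividing the area of the room by the area that one robot influences, and they leave a rigorous sufficient number open.

The difficulty is that the controller descends a highly nonconvex energy. Dissipation brings the team to rest [2], but does not say where. Other gradient-based coverage laws also guarantee only critical configurations [3], while complete coverage has been proved for protocols with explicit coordination [4]. A guarantee for [2] needs a theorem about *all* stable equilibria of $n$ charges on a plate. Earlier work on such energies falls into three groups.

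Microscopic results describe the spacing of global minimizers. Separation of optimal order is known on smooth closed surfaces and at a fixed distance from the boundary of a domain [5], [6]. The proofs use the freedom to move a point to a distant position, which a local minimum does not offer.

Macroscopic results treat local minimizers of the continuum energy and establish their dimension and regularity [7], [8]. They do not describe finitely many robots.

Two-scale results, or local laws, compare point counts with a continuum density on small scales. For Riesz interactions they have been obtained in the bulk, for global minimizers under a decay hypothesis [9] and for Gibbs measures [10]. Coverage also requires control at walls and corners, where the continuum density is unbounded.

In this paper, we consider convex rooms without interior obstacles, with all-pairs repulsion and an inverse-distance wall potential (Assumption 1). The contributions are:

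1. a local law for every stable equilibrium, at all scales and uniformly up to the walls and corners (Theorem 1);
2. for analytic wall potentials and almost every initial state, a proof of the coverage assumption of [1] with the optimal order of robots (Theorem 2).

To our knowledge, the law up to the boundary is new even for global minimizers.

Several ideas come from elsewhere. Averaging a second variation over a family of vector fields goes back to Lawson and Simons [11]. The sign of our average reflects the dissipation of negative Sobolev norms by random incompressible flows, found by Coghi, Galeati, Grotto and Maurelli (see [12]). We also use Morawetz's radial multiplier [13] and a barrier from the thin obstacle problem [14].

Section II gives the models. Section III analyzes stable equilibria, and Section IV proves the two theorems. Section V discusses implementation, and Section VI concludes.

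## II. Two-Scale Modeling of Robots and Walls

### A. Microscopic modeling

Let $\Omega\subset\mathbb R^2$ be bounded, open and convex, and let $d(x)=\operatorname{dist}(x,\partial\Omega)$. The robots occupy distinct points $x_1,\dots,x_n\in\Omega$. Write $x_{ij}=x_i-x_j$, $r_{ij}=|x_{ij}|$, and $f_i=f(x_i)$ for any function $f$. The position controller of [1], [2] gives

$$M_i\ddot x_i=-\nu\dot x_i-k_r\nabla_{x_i}\mathcal E,\qquad \mathcal E=\sum_{i<j}\frac1{r_{ij}}+\sum_iV(x_i),\tag{1}$$

where $M_i,\nu,k_r>0$. The wall potential $V$ does not depend on $n$.

**Assumption 1.** $V\in C^2(\Omega)$, and there are $c_V,C_V>0$ such that, for all $x,y\in\Omega$,

$$|\nabla V|\le\frac{C_V}{d^2},\qquad \Delta V\le\frac{C_V}{d^3},\qquad (y-x)\cdot\nabla V(x)\le\frac{C_V}{d(x)}-\frac{c_V\,d(y)}{d(x)^2}.$$

Section V verifies this for two natural wall models.

Put $g_z(x)=(|x|^2+z^2)^{-1/2}$. A configuration is a *stable equilibrium* if $\nabla\mathcal E=0$ and $D^2\mathcal E\succeq0$. That is, for all $v_1,\dots,v_n\in\mathbb R^2$,

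$$\sum_{i<j}\frac{(v_i-v_j)\cdot x_{ij}}{r_{ij}^3}=\sum_iv_i\cdot\nabla V(x_i),\tag{2}$$

$$\sum_{i<j}(v_i-v_j)^TD^2g_0(x_{ij})(v_i-v_j)+\sum_iv_i^TD^2V(x_i)v_i\ge0.\tag{3}$$

Every local minimum of $\mathcal E$ is stable. Rescaling space by $1/r$ and replacing $V$ by $rV(r\,\cdot)$ preserves (2), (3) and the constants in Assumption 1.

We therefore take $\operatorname{diam}\Omega=1$ and let $\beta$ be the inradius. By convexity, $\Omega\cap B(a,\rho)$ contains a disc of radius $\beta\rho$ whenever $a\in\bar\Omega$ and $\rho\le1$. We call its center an *inner point* of $B(a,\rho)$. We write $B_R=B(0,R)$, use $\mathbb B$ for balls in $\mathbb R^3$, and let $\#B$ be the number of robots in $B$.

### B. Macroscopic modeling

Regard the room as lying in the plane $z=0$ of $\mathbb R^3$. For $z>0$, let $P_z=-\partial_zg_z$. Then $p_z=P_z/2\pi$ is the Poisson kernel, with Fourier transform $e^{-z|\xi|}$. Define

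$$h(x,z)=\sum_jg_z(x-x_j),\qquad F=\nabla_xh,\qquad m=-\partial_zh,$$

$$N(x,z)=z^2m(x,z)=\sum_j\big(1+|x-x_j|^2/z^2\big)^{-3/2}.$$

Thus $m/2\pi$ is a kernel density estimate with bandwidth $z$, and $N$ is a smoothed robot count. As $z$ grows, $N$ increases and $N/z^3$ decreases. Term by term,

$$|D^2h|\le Cm/z,\qquad \operatorname{div}_xF=\partial_zm,\qquad h(x,z)\le h(\Pi x,z),\tag{4}$$

where $\Pi$ is the nearest-point projection onto $\bar\Omega$. For $|x-a|\le\rho$ and $z\le\rho$,

$$c(z/\rho)^3N(a,\rho)\le N(x,z)\le CN(a,\rho),\qquad \#B(a,\rho)+\int_{B(a,\rho)}m(\cdot,z)\le CN(a,\rho).\tag{5}$$

The *equilibrium measure* $\mu_*$ minimizes $\iint g_0(x-y)\,d\mu\,d\mu$ over probability measures on $\bar\Omega$. Its potential $h_*=g_z*\mu_*$ is continuous and equals its maximum $H_*$ on $\bar\Omega$. The curve $\partial\Omega$ has zero Newtonian capacity, so it carries no mass [15]. Put $u_*=H_*-h_*$ and $m_*=\partial_zu_*$.

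**Problem 1 (Coverage).** Determine on which scales a stable equilibrium follows $n\mu_*$, and how many robots of range $R_0$ make (1) cover $\Omega$.

Constants $C,c$ may change from line to line. They depend only on $\Omega$ and $V$, and also on $R$ in Lemmas 3, 4 and 6.

## III. Equilibrium Analysis

### A. Analysis philosophy

Just above a conductor the electric field is vertical, while just above a hole it is nearly horizontal. We will show that the field stays in a fixed cone wherever $N$ is large. The proof blows up at a worst violating point and shows that the limit is a conductor. We first record how conductors behave.

**Lemma 1.** Let $D\subset\mathbb R^2$ be open and convex, with $0\in\bar D$, and let $D\cap B_1$ contain a disc of radius $\beta$. Let $u\ge0$ be subharmonic in $\mathbb R^3$, even in $z$, zero on $D$, and harmonic with $\partial_zu>0$ for $z>0$. Then, for $0<z\le1$,

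$$u(0,z)\le Cz^\alpha u(0,1),\qquad cz|\nabla u(0,z)|\le u(0,z)\le Cz\,\partial_zu(0,z),$$

where $\alpha\in(0,1)$ and the constants depend only on $\beta$.

*Proof.* Comparison with the capacitary potential of a disc in $D\cap B_\rho$ gives $\sup_{\mathbb B_\rho}u\le(1-c)\sup_{\mathbb B_{2\rho}}u$ for $\rho\le1$. Since $u(0,z+1)\ge\int p_1\,u(\cdot,z)$ for $z>0$, we also have $\sup_{\mathbb B_1}u\le C\int_{\mathbb B_2}u\le Cu(0,1)$. This proves the first bound.

For a small fixed $t$, it follows that $u(0,1)\le2\int_t^1\partial_zu(0,z)\,dz\le C\partial_zu(0,1)$, by Harnack's inequality. Scaling gives the other heights. The gradient bound holds for every positive harmonic function. ∎

We can therefore fix $A>1$ and $\vartheta\in(0,1/2)$ such that, for every such $u$, the fields $F=-\nabla_xu$ and $m=\partial_zu$ satisfy

$$|F(x,z)|<A\,m(x,z),\qquad \vartheta\,m(x,\vartheta z)<\tfrac12m(x,z)\tag{6}$$

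at $(0,1)$. For a stable equilibrium, call $(x,z)\in\bar\Omega\times(0,1]$ *regular* if (6) holds. Call $|F|\le Am$ the *cone condition*. It is automatic for $x\in\bar\Omega$ and $z\ge1$.

Suppose that the cone condition holds at $(a,r)\in\bar\Omega\times(0,1]$ and that $N(a,r)\ge1$. The *window* at $(a,r)$ is the equilibrium translated and rescaled so that this point becomes $(0,1)$. In a window, $N$ without arguments means $N(0,1)$. We put $\hat h=(h-h(0,1))/N$, with fields $\hat F$ and $\hat m$.

### B. An averaged stability inequality

For real weights $\phi_i$, define

$$U(t)=\sum_{i\ne j}\phi_i\phi_jg_t(x_{ij}),\qquad S(t)=\frac{U(0)-U(t)}t,\qquad \mathcal D=\sum_{i<j}\frac{(\phi_i-\phi_j)^2}{r_{ij}^3}+C_V\sum_i\frac{\phi_i^2}{d_i^3}.$$

**Lemma 2.** At a stable equilibrium, for $0<t\le z$,

$$S(t)\le\sum_{i\ne j}\phi_i\phi_jP_z(x_{ij})+z\mathcal D.\tag{7}$$

*Proof.* With $r=|x|$ and $e=x/r$, set $\Gamma(x)=f\,ee^T+(rf)'(I-ee^T)$, where

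$$f(r)=\frac2\pi\int_0^1\frac{s^{3/2}(1-s)^{-1/2}}{s+r^2}\,ds=1-2r^2+\frac{2r^3}{\sqrt{1+r^2}}.$$

For a Gaussian $e^{-br^2}$ in place of $f$, this matrix is $(2b)^{-1}(D^2-I\Delta)e^{-br^2}$, whose Fourier transform is positive semidefinite. Our $f$ is a positive mixture of Gaussians with $f(0)=1$. Hence $\Gamma$ is a covariance function with $\Gamma(0)=I$. Since $D^2g_0=r^{-3}(3ee^T-I)$,

$$\operatorname{tr}D^2g_0=r^{-3},\qquad \operatorname{tr}\big[D^2g_0(I-\Gamma)\big]=\frac{1-f+rf'}{r^3}=-2(g_0-g_1-P_1).$$

Take random vectors with $\mathbb E\,\xi_i\xi_j^T=\Gamma(x_{ij}/z)$, and let $v_i=\phi_i\xi_i$. Then

$$\mathbb E(v_i-v_j)(v_i-v_j)^T=(\phi_i-\phi_j)^2I+2\phi_i\phi_j\big(I-\Gamma(x_{ij}/z)\big).$$

The expectation of (3) gives $U(0)-U(z)+zU'(z)\le z^2\mathcal D/2$ for all $z>0$. This says both that $S'\ge-\mathcal D/2$ and that $S(z)\le-U'(z)+z\mathcal D/2$. Together these give (7). ∎

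### C. Estimates near the walls

A map $w$ is *monotone* if $(w(x)-w(y))\cdot(x-y)\ge0$ for all $x,y$.

**Lemma 3.** In a window, let $R\ge1$. The following hold, with all sums restricted to robots in $B_R$.

(a) $\sum_{i\ne j}r_{ij}^{-1}\le CN^2$.

(b) For $\delta\le\beta/4$, the robots in $B_R$ with $\delta/2\le d_i\le2\delta$ number at most $C\delta^{1/2}N$. They satisfy $\sum_{i\ne j}(g_0-g_t)(x_{ij})\le CtN^2$ for $t\le\delta$.

(c) If $w$ is monotone and $|w|\le1$ on $\Omega\cap B_{R+1}$, then $\sum_{i<j}(w_i-w_j)\cdot x_{ij}\,r_{ij}^{-3}\le CN^2$.

*Proof.* Let $E(\rho)$ be the sum in (a) over $B_\rho$. Fix $R\le\rho<\rho'\le R+1$, and put

$$\tau=\rho'-\rho,\qquad \mathcal M=\tau^{-3}\big(E(\rho')+N^2\big).$$

Let $0\le\chi\le1$ be $2/\tau$-Lipschitz, equal to 1 on $B_\rho$ and zero outside $B_{\rho+\tau/2}$.

*Step 1: force balance.* For $|x|\le\rho+\tau/2$ and $0\le z\le1$, the robots outside $B_{\rho'}$ satisfy $\sum g_z(x-x_j)^3\le C\tau^{-3}N$. Their horizontal field is $O(N)$ at $(0,1)$, by the cone condition. It is therefore $O(\tau^{-3}N)$ on the support of $\chi$.

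Let $y_0$ be an inner point of $B_1$, let $w$ be as in (c), and use

$$v_i=\chi_i^2\big(y_0+\tfrac\beta2w_i-x_i\big)$$

in (2). Assumption 1 gives $-v_i\cdot\nabla V(x_i)\ge\chi_i^2(cd_i^{-2}-C)$. For pairs in $B_{\rho'}$,

$$(v_i-v_j)\cdot x_{ij}\ge\tfrac\beta2\chi_i^2(w_i-w_j)\cdot x_{ij}-Cr_{ij}^2/\tau.$$

Hence

$$\sum_{i<j\text{ in }B_{\rho'}}\chi_i^2\frac{(w_i-w_j)\cdot x_{ij}}{r_{ij}^3}+\sum_i\frac{\chi_i^2}{d_i^2}\le C\mathcal M.\tag{8}$$

*Step 2: one strip.* For $t\le\beta$, let $\Pi_t$ be the projection onto the convex set $\{x\in\Omega:d\ge t\}$, and put $\psi_t(x)=|x-\Pi_tx|$. On $\Omega\cap B_{R+1}$ we have $t-d\le\psi_t\le Ct$, the upper bound by concavity of $d$. The map $\tilde w=\mathrm{id}-\Pi_t$ satisfies

$$(\tilde w(x)-\tilde w(y))\cdot(x-y)\ge|\tilde w(x)-\tilde w(y)|^2\ge(\psi_t(x)-\psi_t(y))^2,$$

so (8) applies to $\tilde w/(Ct)$. Consider

$$\phi=\chi\,\min(1,\psi_{4\delta}/\delta)\,(1-4\psi_{\delta/2}/\delta)_+.$$

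It equals $\chi$ where $\delta/2\le d\le2\delta$, and it vanishes unless $\delta/4<d<4\delta$. From (8) with $t=4\delta$ and $t=\delta/2$,

$$\mathcal D\le C\mathcal M/\delta,\qquad \sum\phi_i^2\le C\delta^2\mathcal M.$$

Let $\sigma=\sum\phi_i\delta_{x_i}$, and let $\Sigma=\sum_Q\sigma(Q)^2$ over a grid of squares of side $\delta$. In any disc of radius $\ell\ge\delta$, at most $C\ell/\delta$ squares meet the strip. Schur's test gives, for $z\ge\delta$,

$$\iint P_z\,d\sigma\,d\sigma\le\frac{C\Sigma}{z\delta},\qquad \iint g_\delta\,d\sigma\,d\sigma\le\frac{C\Sigma}\delta\log\frac1\delta,\qquad \sigma(\mathbb R^2)^2\le\frac{C\Sigma}\delta.$$

Two robots in one square have $g_0-g_\delta\ge c/\delta$. So, by (7),

$$\Sigma\le\sum\phi_i^2+C\delta^2S(\delta)\le C(\delta/z)\Sigma+C\delta z\mathcal M.$$

Take $z$ to be a large fixed multiple of $\delta$. Then $\Sigma\le C\delta^2\mathcal M$, and consequently

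$$\sigma(\mathbb R^2)^2\le C\delta\mathcal M,\qquad S(t)\le C\mathcal M\quad(t\le\delta),\qquad U(0)+\iint g_\delta\,d\sigma\,d\sigma\le C\delta^{1/2}\mathcal M.\tag{9}$$

*Step 3: absorption.* Let $\delta_k=2^{-k}\delta_0$, with $\delta_0\le\min(\tau,\beta/4)$. For $k\ge1$, let $\sigma_k$ and $U_k$ be the objects of Step 2 for $\delta_k$. For $k=0$, use the weight $\chi(1-4\psi_{\delta_0/2}/\delta_0)_+$, which has $\mathcal D\le C\delta_0^{-3}\mathcal M$. Put $G_k=\iint g_{\delta_k}\,d\sigma_k\,d\sigma_k$. By (7) with $t=z=\delta_0^2$,

$$U_0(0)+G_0\le C\delta_0^{-2}N^2+C\delta_0\mathcal M.$$

Assign each robot the least $k$ with $d_i\ge\delta_k$. Consider a pair in $B_\rho$ with $d_i\ge d_j$ and indices $k\le l$. If $d_j\ge\delta_k/2$, the pair is counted in $U_k(0)$. Otherwise $r_{ij}\ge\delta_k/2$, so $r_{ij}^{-1}\le3g_{\delta_k}(x_{ij})$. Since $g_{\delta_k}$ is positive definite and at most $g_{\delta_l}$,

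$$E(\rho)\le\sum_kU_k(0)+6\Big(\sum_kG_k^{1/2}\Big)^2\le C\delta_0^{1/2}\mathcal M+C\delta_0^{-2}N^2.$$

With $\delta_0=c\tau^6$ we get $E(\rho)\le\frac12E(\rho')+C\tau^{-12}N^2$. Iterate along radii whose gaps decrease geometrically with ratio $2^{-1/24}$. Since $E(R+1)$ is finite, this proves (a), for every $R$.

Finally take $\rho=R$ and $\tau=1$. Then $\mathcal M\le CN^2$, and (9) and (8) give (b) and (c). ∎

### D. Estimates away from the walls

A subscript $t$ on a field denotes its restriction to the height $t$.

**Lemma 4.** In a window, let $K$ be a disc of radius at least $1/R$ whose double $2K$ lies in $\Omega\cap B_R\cap\{d\ge1/R\}$. Let $\phi$ be a standard cutoff in $2K$, equal to 1 on $\frac32K$. Put $\sigma=N^{-1}\sum\phi_i\delta_{x_i}$ and $\sigma_t=p_t*\sigma$. For $N^{-1/2}\le t\le s\le1$,

$$\|\sigma_t\|_2\le C,\qquad \|\sigma_t\|_2^2-\|\sigma_s\|_2^2\le C(s+N^{-1/2}/t),\tag{10}$$

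$$\|(\nabla\hat h)_t\|_{L^2(K)}\le C,\qquad \|(\nabla\hat h)_t-(\nabla\hat h)_s\|_{L^2(K)}^2\le C(s+N^{-1/2}/t).\tag{11}$$

For Lipschitz $v$ supported in $K$,

$$\Big|\int v\cdot\hat F_t\,\hat m_t\,dx\Big|\le C\sqrt t\,\|v\|_{W^{1,\infty}}.\tag{12}$$

*Proof.* Use the weights $\phi_i/N$. Lemma 3(a) gives $\mathcal D\le C$, so $S\le C$ on $(0,2]$ by (7). The function $b(t)=\iint P_t\,d\sigma\,d\sigma=2\pi\|\sigma_{t/2}\|_2^2$ is decreasing. With $\eta=N^{-1/2}$, separating the diagonal terms gives

$$(2t-\eta)\,b(2t)\le\iint(g_\eta-g_{2t})\,d\sigma\,d\sigma\le2tS(2t)+C\eta\le2t\big(b(2s)+Cs\big)+C\eta.$$

Taking $s=1$ bounds $b(2t)$, and (10) follows.

By Plancherel's theorem, $\|\sigma_t-\sigma_s\|_2^2\le\|\sigma_t\|_2^2-\|\sigma_s\|_2^2$, and $\nabla g_t*\sigma$ is a multiple of the Riesz transform of $\sigma_t$. Near $K\times[-1,1]$, the remainder $h^{\rm out}=\hat h-g_z*\sigma$ is even and harmonic. Its first and second derivatives are bounded, as in Step 1 above. This proves (11).

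For (12), let $\|v\|_{W^{1,\infty}}=1$. Equation (2) reads

$$\frac12\iint_{x\ne y}(v(x)-v(y))\cdot\nabla g_0(x-y)\,d\sigma\,d\sigma+\int v\cdot\nabla_xh^{\rm out}(\cdot,0)\,d\sigma=O(1/N).$$

Since $|x|\,|\nabla(g_0-g_{2t})|\le3(g_0-g_{2t})$, replacing $g_0$ by $g_{2t}$ costs $O(t)$. The first term then becomes $\int(\nabla g_t*\sigma)\cdot p_t*(v\sigma)\,dx$.

Next, $\min(1,|x|)\,p_t\le C\sqrt t\,(p_t+p_{\sqrt t})$. At a cost $O(\sqrt t)$, we may therefore replace $p_t*(v\sigma)$ by $v\sigma_t$ in the first term, and $\sigma$ by $\sigma_t$ in the second. On $K$ we have $\hat m_t=2\pi\sigma_t+O(t)$ and $\hat F_t=\nabla g_t*\sigma+\nabla_xh^{\rm out}(\cdot,0)+O(t)$. This gives (12). ∎

The blow-up uses a threshold for $N$ that is much lower in the interior than at the walls. For $0<\epsilon\le1$ and $L>0$, put

$$W(x)=N(x,d(x)),\qquad \Lambda(x)=\epsilon L+L^{-3}(L-W(x))_+^4,$$

with $W=0$ on $\partial\Omega$. The threshold is continuous, increases with $L$, and lies in $[\epsilon L,2L]$.

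**Lemma 5.** Let $\epsilon L\ge1$. Suppose that the cone condition holds at every $(x,z)$ with $x\in\bar\Omega$ and $N(x,z)\ge\Lambda(x)$. Then, at these points,

$$|F|+z|\partial_zm|\le C\theta^{1/96}m,\qquad \theta=\min\{1,\max(\Lambda/N,\ z/d)\}.\tag{13}$$

*Proof.* Fix such a point $(a,z)$. By (4), we may assume that $\theta$ is small. Then $W(a)\ge\Lambda(a)$, which forces $W(a)\ge L/16$. Also $|\nabla W|\le CW/d$. So, for $|b-a|\le\rho\le d(a)/3$,

$$\Lambda(b)\le8\Lambda(a)+CL\Big(\frac\rho{d(a)}\Big)^4\le8\Lambda(a)+\frac{C\rho}{d(a)}N(a,\rho).\tag{14}$$

Choose $s=\theta^{1/8}$ and $\rho=zs^{-1/12}$. Then $\Lambda(b)\le C\theta^{1/2}N(a,\rho)$, while (5) gives $N(b,s\rho)\ge c\theta^{3/8}N(a,\rho)$. In the window at $(a,\rho)$, the cone condition therefore holds on $B_1\times\{s\}$. Moreover $N\ge s^{-8}$.

Let $\chi$ be a cutoff in $B_1$ equal to 1 on $B_{1/2}$, and put $v=\chi\hat F_s/\hat m_s$. Then $|v|\le A$, and $|\nabla v|\le C/s$ by (4). Apply (11) and (12) with $t=s^3$:

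$$\int\chi|\hat F_s|^2=\int v\cdot(\hat F_s\hat m_s-\hat F_t\hat m_t)+\int v\cdot\hat F_t\hat m_t\le Cs^{1/2}.$$

Let $G$ be the Poisson extension of $\hat F_s1_{B_{1/2}}$ above the height $s$. At $(0,\zeta)$ with $\zeta\ge s^{1/12}$,

$$|G|+|\nabla G|\le Cs^{1/4}\zeta^{-2}\le C\zeta\qquad(\zeta\le1).$$

The harmonic field $\hat F-G$ is bounded in $L^2(B_{1/2}\times(s,1))$ and vanishes on the bottom face. By odd reflection, it and its horizontal divergence are $O(\zeta)$ on the axis. Thus

$$|\hat F(0,\zeta)|+|\partial_z\hat m(0,\zeta)|\le C\zeta\qquad(s^{1/12}\le\zeta\le\tfrac12).$$

Since $\hat m(0,\zeta_0)\ge\zeta_0$, a small fixed $\zeta_0$ gives $\hat m(0,s^{1/12})\ge\zeta_0-C\zeta_0^2\ge\zeta_0/2$. Evaluating at $\zeta=s^{1/12}=\theta^{1/96}$ proves (13). ∎

### E. Blow-up analysis

Consider a sequence of windows with $N\to\infty$. Along a subsequence, the rooms converge locally to an open convex set $D$, and the measures $N^{-1}\sum\delta_{x_i}$ converge vaguely to a measure $\mu$ on $\bar D$.

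In each $\mathbb B_R$, the function $\hat h$ is the potential of the measure cut off in $B_{2R}$, plus an even harmonic function. By the cone condition, the latter is bounded in $C^2$, polynomially in $R$. So a subsequence of $\hat h$ converges, smoothly off the plane, to a superharmonic function with the same decomposition.

We denote the limit by $h$, and define its $F$, $m$, $N(x,z)$ and $W$ as before. Put $h_0=h(\cdot,0)$ and $F_0=\nabla h_0$. The field inequalities in (4) and (5) pass to the limit.

**Lemma 6.** The limit has the following properties.

(a) $\mu$ is a function, and $\mu F_0=0$ almost everywhere in $D$. The function $h_0$ is continuous and subharmonic in $D$. For each $e\in\mathbb R^2$, $(e\cdot F)_+$ is subharmonic in $D\times\mathbb R$.

(b) For $H\in\mathbb R$, $w=(h_0-H)_+^{3/4}$ and $\varphi\in C_c^\infty(\mathbb R^2)$,

$$\int_D\varphi^2|\nabla w|^2\le9\int_Dw^2|\nabla\varphi|^2.\tag{15}$$

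Here $\varphi$ need not vanish on the walls.

*Proof. Step 1: the interior.* Let $N\to\infty$ and then $t\to0$ in (10). This gives $\int(1-e^{-2s|\xi|})|\widehat{\phi\mu}|^2\le Cs$, so $\mu\in H^{1/2}_{\rm loc}(D)$. Hence $h_0\in H^{3/2}_{\rm loc}(D)$ is continuous. The fields $F$ and $m$ are locally $H^1$ up to $D\times\{0\}$, with traces $F_0$ and $2\pi\mu$. From (12), $\mu F_0=0$.

We need the following fact: if $f_1,f_2\in H^{1/2}(\mathbb R^2)$ and $f_1f_2=0$, then $\langle\partial_ef_1,f_2\rangle=0$. Splitting into positive and negative parts, we may assume $f_1,f_2\ge0$. The function $t\mapsto\int f_1(x+te)f_2(x)\,dx$ is then $C^1$, nonnegative and zero at $t=0$, so its derivative vanishes there.

Let $G_\eta(t)=\min(t_+/\eta,1)$, and let $\varphi\ge0$ be a test function in $D\times\mathbb R$. The function $f=e\cdot F$ solves $-\Delta f=4\pi\,\partial_e\mu\otimes\delta_{z=0}$. By the fact above, $\int\nabla f\cdot\nabla(\varphi G_\eta(f))=0$. Letting $\eta\to0$ gives $\int\nabla f_+\cdot\nabla\varphi\le0$.

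Similarly, $\langle\operatorname{div}F_0,\varphi G_\eta(2\pi\mu)\rangle=0$. Since $m$ is harmonic with $\partial_zm=\operatorname{div}F_0$ on the plane,

$$\langle\Delta h_0,\varphi\rangle=-\int_{z>0}\nabla m\cdot\nabla\big(\varphi(1-G_\eta(m))\big)\ge-\int_{z>0}(1-G_\eta(m))\nabla m\cdot\nabla\varphi.$$

The right side tends to 0 because $m>0$. Finally, the count in Lemma 3(b) gives $\mu(\partial D)=0$. This proves (a).

*Step 2: no concentration at boundary points.* Letting $N\to\infty$ and then $t\to0$ in Lemma 3(b) gives $\int_{B_R\cap\{\delta\le d<2\delta\}}\mu^2\le C$ for all $\delta$. For $b\in\partial D\cap B_R$, Hölder's inequality and summation over dyadic $\delta$ yield

$$\mu\big(B(b,\rho)\cap\{d<\delta\}\big)\le C(\rho\delta)^{1/2},\qquad \|\mu\|_{L^{3/2}(B(b,\rho))}\le C\rho^{1/3}\qquad(\delta\le\rho\le R).\tag{16}$$

In particular $\mu(B(b,\rho))\le C\rho$. By the boundedness of the Riesz transform, the slices $F_z$ are locally bounded in $L^{3/2}(\mathbb R^2)$, and they converge to $F_0$ almost everywhere.

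Apply Lemma 3(c) to the monotone map $q(x)=(x-b)/|x-b|$. Since $(q(x)-q(y))\cdot(x-y)\ge\frac12|x-y|\,|q(x)-q(y)|^2$, the limit satisfies

$$\iint_{B(b,1)^2}\frac{|q(x)-q(y)|^2}{|x-y|^2}\,d\mu\,d\mu<\infty.$$

For fixed $\eta>0$, the pairs in $B(b,\rho)$ with $|q(x)-q(y)|\ge\eta$ therefore have measure $o(\rho^2)$. By (16), a sector of angle $C\eta$ has mass at most $C\eta^{1/3}\rho$, so the other pairs have measure at most $C\eta^{1/3}\rho^2$. Hence

$$\mu(B(b,\rho))=o(\rho)\qquad(\rho\to0).\tag{17}$$

*Step 3: no outward flux.* Let $\mathbf n$ be the outer normal, let $y_0$ be an inner point of $B_1$, and put $T_\delta p=(1-\delta)p+\delta y_0$. We claim that

$$J(\delta)=\int_{\partial D\cap B_R}\big(\mathbf n(p)\cdot F_0(T_\delta p)\big)_+\,dp\longrightarrow0$$

as $\delta\to0$ outside a null set.

Let $Z=(D\cap B_{2R})\times(-1,1)$. The mean value property gives $\int|F_z|^{3/2}\le C/|z|$ along every convex curve in $\bar B_{2R}$. So $F$ is bounded in $L^{5/4}$ on the boundaries of $Z$ and of its slightly shrunken copies. It follows that the subharmonic function $(\mathbf n(p)\cdot F)_+$ is at most its Poisson integral over $\partial Z$. In a convex body, the Poisson kernel is at most $C\operatorname{dist}(X_0,\partial Z)|X_0-X|^{-3}$, by comparison with supporting half-spaces [16].

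At $X=(p',z)$ with $p'\in\partial D$, the last inequality of (4) gives $\mathbf n(p')\cdot F\le0$. Thus

$$(\mathbf n(p)\cdot F)_+\le|\mathbf n(p)-\mathbf n(p')|\,|F|.$$

For $X_0=(T_\delta p,0)$ we have $|X_0-X|\ge c(\delta+|X-p|)$. The parts of $\partial Z$ at a fixed distance from $p$ contribute $O(\delta)$. Near $p$ the wall is a Lipschitz graph, and $|\mathbf n(p)-\mathbf n(p')|$ is at most the curvature measure $\kappa$ of the arc between the two points. Integrating first in $p$ gives

$$J(\delta)\le C\delta+C\int_{\partial D\cap B_{2R}}d\kappa(b)\int_{(\partial D\times\mathbb R)\cap\mathbb B(b,1)}\frac{\delta\,|F(X)|}{(\delta+|X-b|)^2}\,dS.\tag{18}$$

Let $\Theta_b(\rho)=\rho^{-1}\int_{(\partial D\times\mathbb R)\cap\mathbb B(b,\rho)}|F|\,dS$ for $\rho\le2$. From $|F(X)|\le C+\int_{B_{8R}}|X-y|^{-2}\,d\mu(y)$,

$$\Theta_b(\rho)\le C\rho+C\rho\int_{B_{8R}\setminus B(b,2\rho)}\frac{d\mu(y)}{|y-b|^2}+\frac C\rho\int_{B(b,2\rho)}\log\Big(2+\frac\rho d\Big)\,d\mu.$$

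By the Cauchy–Schwarz inequality and (16), the last term is at most $C(\mu(B(b,2\rho))/\rho)^{1/2}$. Hence $\Theta_b$ is uniformly bounded, and (17) gives $\Theta_b(\rho)\to0$ for every $b$. The inner integral in (18) is at most $C\sum_k2^{-k}\Theta_b(2^k\delta)$, summed over $k\ge0$ with $2^k\delta\le2$. Since $\kappa$ is finite, dominated convergence proves the claim.

*Step 4: the energy inequality.* Put $f=(h_0-H)_+$. Let $G$ be bounded, Lipschitz and nondecreasing, with $G(0)=0$. Test $\Delta h_0\ge0$ with $\varphi^2G(f)\zeta_\delta$, where $\zeta_\delta$ rises from 0 to 1 across the curves $T_t(\partial D)$, linearly in $t\in[\delta,2\delta]$.

The term containing $\nabla\zeta_\delta$ contributes at most $C\delta^{-1}\int_\delta^{2\delta}J$, which tends to 0. Therefore

$$\int_D\varphi^2G'(f)|\nabla f|^2\le2\int_D|\varphi\nabla\varphi|\,G(f)\,|\nabla f|.$$

Let $G(f)$ increase to $\sqrt f$. The right side stays finite because $f\in W^{1,3/2}_{\rm loc}(\mathbb R^2)$. The Cauchy–Schwarz inequality gives (15). ∎

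**Proposition 1.** There is $N_0\ge1$ such that, in every stable equilibrium, every point of $\bar\Omega\times(0,1]$ with $N\ge N_0$ is regular.

*Proof.* Suppose not. For each small $\epsilon$, take a stable equilibrium with an irregular point where $N\ge4/\epsilon^2$. Define the *level* of $(x,z)$ as the value of $L$ for which $N(x,z)=\Lambda(x)$. The irregular points with $N\ge2$ form a compact set, so there is an irregular point $(a,r)$ of maximal level $L\ge2/\epsilon^2$.

For this $L$, the cone condition holds wherever $N\ge\Lambda$, by maximality and continuity. Also $N(a,r)\ge2/\epsilon$. Take a limit of the windows at $(a,r)$ as $\epsilon\to0$. Then (6) fails at $(0,1)$ for the limit. We show in each of three cases that it holds.

If $D$ is unbounded, then $r\to0$. Lemma 3(a), in the window at $(a,Rr)$, gives $\#B(a,R^{1/2}r)\le1+CR^{-1/4}N(a,Rr)$. The other robots contribute at most $CR^{-3/2}N(a,Rr)$ to $N(a,r)$. So the limit satisfies

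$$N(0,R)\ge cR^{1/4}\qquad(R\ge1).\tag{19}$$

*Case 1: $D=\mathbb R^2$.* By (13) and (14), the limit satisfies $|F|+z|\partial_zm|\le CN^{-1/96}m$ wherever $N>8$. With (19), integration in $z$ gives $m(0,R)\asymp1$ for $R\ge1$.

By (5), $N\ge cR^{1/2}$ on $B_R\times[R^{1/2},R]$, and $\int_{B_R}m_z\le CR^2$ for $z\le R$. Below the height $R^{1/2}$, use $|F_z|\le|F_{R^{1/2}}|+C\int_z^{R^{1/2}}m_t\,dt/t$. These bounds show that the mean of $|F|$ over $\mathbb B_R$ tends to 0.

Each $(e\cdot F)_+$ is subharmonic, so $F=0$. Then $m$ is constant, and (6) holds.

*Case 2: $D$ is bounded.* Taking $\varphi=1$ on $D$ in (15), for every $H$, shows that $h_0$ equals a constant $H$ on $D$. Since $m>0$, we have $h\le H$ above $D$, and hence everywhere by (4). Lemma 1 applies to $u=H-h$, and (6) holds.

*Case 3: $D$ is unbounded and $D\ne\mathbb R^2$.* Here $d(a)/r$ stays bounded, so $W(a)\le CN(a,r)$. Either $W(a)\ge L/2$ or $\Lambda(a)\ge L/16$. In both cases $L\le C_1N(a,r)$, with $C_1$ fixed along the sequence.

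At points of $D$ where the limiting $W$ exceeds $C_1$, the normalized threshold is eventually at most $C_1\epsilon$. The limit therefore satisfies the cone condition at all heights above them. So $|F_0|\le2\pi A\mu$ there. Together with $\mu F_0=0$, this gives $F_0=0$ there.

By (5) and (19), for each $\eta\in(0,\beta/2)$ and all large $R$, the function $h_0$ is thus constant on the convex set $D\cap B_R\cap\{d>\eta R\}$. For nearby $R$ these sets share an inner point, so the constant $H$ depends on neither $R$ nor $\eta$.

Since $D$ has inner points at all scales, there is a unit vector $e$ with $d(x+te)\ge\beta t$ for all $x\in\bar D$ and $t\ge0$. A line parallel to $e$ that meets $D$ does so in a half-line. Within $B_{2R}$, the function $w=(h_0-H)_+^{3/4}$ vanishes on that half-line except on an initial segment of length $o(R)$. The one-dimensional Poincaré inequality for $\varphi w$, with a cutoff $\varphi$ between $B_R$ and $B_{2R}$, and (15) give

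$$\int_{D\cap B_R}w^2\le o(1)\int_{D\cap B_{2R}}w^2\qquad(R\to\infty).$$

These integrals grow at most polynomially, by the decomposition of $h$ and $g_0\in L^{3/2}_{\rm loc}$. Hence $w=0$. The subharmonic function $h_0$ then attains its maximum inside $D$, so $h_0=H$ on $D$. We conclude as in Case 2. ∎

## IV. Coverage Analysis

### A. The local law

**Theorem 1.** Let $\Omega\subset\mathbb R^2$ be bounded, open and convex, and let $V$ satisfy Assumption 1. There are $C,c>0$ and $\gamma\in(0,1)$, depending only on $\Omega$ and $V$, such that every stable equilibrium of any number $n$ of robots has the following properties.

(i) For every disc $B$ centered in $\bar\Omega$,
$$|\#B-n\mu_*(B)|\le C\big(1+n\mu_*(B)\big)^{1-\gamma}.$$

(ii) For $i\ne j$, $\ n\mu_*(B(x_i,r_{ij}))\ge c$.

(iii) Every point of $\bar\Omega$ is within $Cn^{-1/2}$ of a robot.

*Proof.* The exponent $\gamma$ may decrease from line to line. Throughout, $a\in\bar\Omega$ and $r,\rho\le1$.

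Iterating (6), and decreasing $\alpha$ if necessary, gives

$$N(a,s\rho)\le N_0+Cs^{1+\alpha}N(a,\rho)\qquad(s\le1).\tag{20}$$

By Lemma 1, $N_*=nz^2m_*$ satisfies the same bound without $N_0$. Lemma 5, with $\epsilon=1$ and $L=N_0$, shows that (13) holds with $\Lambda\le2N_0$ wherever $N\ge2N_0$.

*Step 1: the equilibrium and harmonic measures.* The function $u_*/z$ decreases in $z$, as it does for any positive harmonic function in a half-space. So the density of $\mu_*$ at $y\in\Omega$ is at least $u_*(y,\rho)/(2\pi\rho)$. Also $\mu_*(B(a,\rho))\le C\rho^2m_*(a,\rho)$. With Lemma 1 and Harnack's inequality,

$$\mu_*(B(a,\rho))\asymp\rho\,u_*(a,\rho)\asymp\rho^2m_*(a,\rho)\ge c\rho^2.\tag{21}$$

In particular, $\mu_*$ is doubling.

Let $y\in\bar\Omega$, and let $v\le1$ be subharmonic in $\mathbb B(y,\rho)$ and zero on $\bar\Omega$. In the cylinder $|x-y|<\rho/2$, $|z|<\rho/4$, the maximum principle gives

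$$v\le8\rho^{-2}(|x-y|^2-2z^2)+Cu_*/u_*(y,\rho).$$

Indeed, the right side is harmonic off $\bar\Omega$ and nonnegative on $\bar\Omega$. It is at least 1 on the side of the cylinder and, by Harnack's inequality, on its ends. Hence $v(y,z)\le Cu_*(y,z)/u_*(y,\rho)$ for $|z|<\rho/4$.

Let $\omega^X$ be the harmonic measure of $\mathbb R^3\setminus\bar\Omega$ from $X=(a,r)$. The Green function is at most $|X-Y|^{-1}$. Apply the last estimate to it in each variable, using Harnack's inequality instead for $X$ when $r\asymp|X-y|$. Taking normal derivatives at $y\in\Omega$ gives

$$\frac{d\omega^X}{d\mu_*}(y)\le\frac{C\,u_*(a,r)}{\rho\,u_*(a,\rho)^2}\qquad\text{when }|X-y|\asymp\rho.\tag{22}$$

*Step 2: the potential is nearly constant.* Let $B=B(a,\rho)$, and suppose that $N=N(a,\rho)$ is large. Now $h_0=h(\cdot,0)$ is the potential of the robots. We claim that its $\mu_*$-mean $c_B$ over $B$ satisfies

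$$\frac1{\mu_*(B)}\int_B|h_0-c_B|\,d\mu_*\le\frac{CN^{1-\gamma}}\rho.\tag{23}$$

Put $s=N^{-1/6}$ and $\zeta=s\rho$. By (5), $N(\cdot,\zeta)\ge cN^{1/2}$ on $B$. Join $x\in B\cap\bar\Omega$ to an inner point $y_0$ of $B$ by $y=(1-t)x+ty_0$, so that $d(y)\ge\beta t\rho$.

Let $z=\max(\zeta,\beta t\rho)$. Integrating (13) between the heights $\zeta$ and $z$, with the help of (20), gives

$$m(y,\zeta)\le Cm(y,z)\le C(s+t)^{\alpha-1}N/\rho^2.$$

By (13) again,

$$|F(y,\zeta)|\le C\Big[N^{-1/192}+\Big(\frac s{s+t}\Big)^{1/96}\Big](s+t)^{\alpha-1}\frac N{\rho^2}.$$

Integration in $t$ shows that $h(\cdot,\zeta)$ oscillates by at most $CN^{1-\gamma}/\rho$ on $B\cap\bar\Omega$.

It remains to average $h_0-h(\cdot,\zeta)=\sum_j(g_0-g_\zeta)(\cdot-x_j)$, whose terms are nonnegative. The robots outside $2B$ contribute at most $Cs^2N/\rho$ pointwise. Each of the at most $CN$ other robots satisfies

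$$\int(g_0-g_\zeta)(x-x_j)\,d\mu_*(x)=u_*(x_j,\zeta)\le Cs^\alpha\mu_*(B)/\rho,$$

by Lemma 1 and (21). This proves (23).

*Step 3: comparison of the smoothed densities.* Let $N(a,r)$ be large. Put $\rho_k=\min(2^kr,1)$, stopping when this reaches 1, and

$$u_k=u_*(a,\rho_k),\qquad e_k=N(a,\rho_k)^{1-\gamma}/\rho_k,\qquad c_k=c_{B(a,\rho_k)}.$$

By doubling and (23), $|c_k-c_0|\le C\sum_{j\le k}e_j$. The last $c_k$ equals $\int h_0\,d\mu_*=nH_*$.

The Green function vanishes at every $x_j$, so $h(X)=\int h_0\,d\omega^X$. Also $\omega^X(\Omega)=h_*(X)/H_*$. Therefore

$$h(X)-\frac{c_0}{H_*}h_*(X)=\int(h_0-c_0)\,d\omega^X.$$

By (21)–(23) and the geometric growth of $u_k$,

$$\int|h_0-c_0|\,d\omega^X\le C\sum_k\frac{u_0}{u_k}\sum_{j\le k}e_j\le Cu_0\sum_j\frac{e_j}{u_j}.$$

Let $\lambda(\rho)=m(a,\rho)/m_*(a,\rho)$. Then $e_j/u_j\asymp N(a,\rho_j)^{-\gamma}\lambda(\rho_j)$ and $u_0\asymp rm_*(a,r)$. Apply the gradient estimate for positive harmonic functions to the extensions of $(h_0-c_0)_\pm$. Together with the bound for $|c_0-nH_*|$ and (20), it gives

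$$|\lambda(r)-n|\le C\sum_j\frac{e_j}{u_j}\le CN(a,r)^{-\gamma}\max_{[r,1]}\lambda.$$

The same inequality holds at every radius in $[r,1]$. So the maximum is at most $2n$ when $N(a,r)$ is large, and then

$$m(a,r)=n\,m_*(a,r)\big(1+O(N(a,r)^{-\gamma})\big).\tag{24}$$

*Step 4: counting.* Let $B=B(a,r)$, with $N=N(a,r)\ge N_1$ for a large constant $N_1$. Put $s=N^{-1/6}$. We have

$$\frac1{2\pi}\int_{B\cap\Omega}m(x,sr)\,dx=\sum_j(p_{sr}*1_{B\cap\Omega})(x_j).$$

At distance at least $\sqrt s\,r$ from the convex curve $\partial(B\cap\Omega)$, the convolution differs from the indicator by at most $C\sqrt s\,(1+|x-a|/r)^{-3}$. The remaining robots lie in $Cs^{-1/2}$ discs of radius $2\sqrt s\,r$ centered on that curve. By (20), they number at most $Cs^{\alpha/2}N$.

So the left side equals $\#B+O(s^{\alpha/2}N)$. The same argument applies to $n\mu_*$. Comparing the two integrals by (24), at the height $sr$, proves (i) when $N\ge N_1$.

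Suppose that $N(a,r)<N_1$. If $n<3N_1$, then (i) is trivial. Otherwise $N(a,1)\ge n/3\ge N_1$, so we can enlarge $r$ until $N=N_1$. By (24), both $\#B$ and $n\mu_*(B)$ are then bounded. Discs of radius above 1 contain $\Omega$. This proves (i).

For (ii), choose $z\le1$ with $N(x_i,z)=N_1$, or $z=1$ if there is none. Lemma 3(a) in the window at $(x_i,z)$ gives $r_{ij}\ge cz$. Now use (24), (21) and doubling.

For (iii), an empty disc $B(a,\rho)$ has $n\mu_*(B)\le C$ by (i). Hence $\rho\le Cn^{-1/2}$ by (21). ∎

**Remark 1.** The law also gives the finer spacing along the walls. In the unit disc, $\mu_*$ has density $(2\pi)^{-1}(1-|x|^2)^{-1/2}$. So every wall point is within $Cn^{-2/3}$ of a robot, and any two robots are at least $cn^{-2/3}$ apart.

### B. The closed loop

**Theorem 2.** Let $\Omega$ and $V$ be as in Theorem 1, and let $V$ be real analytic. There is $C_0=C_0(\Omega,V)$ with the following property. For every $n$, all $M_i,\nu,k_r>0$, and almost all initial positions and velocities, the solution of (1) converges to a stable equilibrium. If $n\ge C_0R_0^{-2}$, then for each such solution there is $T$ with

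$$\bar\Omega\subset\bigcup_iB(x_i(t),R_0)\qquad\text{for all }t>T.$$

No controller can achieve this with $n<|\Omega|/(\pi R_0^2)$.

*Proof.* Integrating the last inequality of Assumption 1 along the segment from $x$ toward an incenter gives $V(x)\ge c/d(x)-C$. The mechanical energy decreases, so each trajectory stays in a compact set without collisions.

After rescaling by the masses, (1) has the form $\ddot y+\mathsf B\dot y+\nabla\tilde{\mathcal E}(y)=0$, with $\mathsf B$ positive definite and $\tilde{\mathcal E}$ analytic. Bounded solutions of such systems converge to equilibria [17]. That proof, based on Łojasiewicz's inequality, uses analyticity only near the closure of the orbit.

Suppose that $D^2\tilde{\mathcal E}$ has a negative eigenvalue at an equilibrium. Then $\lambda^2I+\lambda\mathsf B+D^2\tilde{\mathcal E}$ is singular for some $\lambda>0$, so the linearization is unstable. By the center-stable manifold theorem [18, Theorem III.7], the states whose forward orbits stay in a small neighborhood of this equilibrium lie in a submanifold of positive codimension.

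As in [19], countably many such neighborhoods cover all these equilibria, and preimages of null sets under the flow are null. So almost every trajectory has a stable limit. Coverage follows from Theorem 1(iii). The last statement follows by comparing areas. ∎

## V. Implementation

Two natural ways to sense the walls give analytic potentials that satisfy Assumption 1, for any gain $k>0$.

*Polygonal rooms.* Let each robot be repelled by each wall line. Then $V=k\sum_l1/\ell_l$, where $\ell_l$ is the distance to the $l$-th line. The derivative bounds are immediate, and

$$(y-x)\cdot\nabla V(x)=k\sum_l\Big(\frac1{\ell_l(x)}-\frac{\ell_l(y)}{\ell_l(x)^2}\Big).$$

Since $d=\min_l\ell_l$, Assumption 1 holds. This includes the square room of [1], without its obstacles.

*Range scans in any convex room.* Let $\ell(x,e)$ be the distance from $x$ to the wall in the direction $e$, and put

$$V(x)=k\int_{S^1}\frac{de}{\ell(x,e)}=k\int_{\mathbb R^2\setminus\Omega}|x-s|^{-3}\,ds.$$

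The second formula gives analyticity and the derivative bounds. Moreover,

$$\nabla V(x)=\frac{3k}2\int_{S^1}\frac{e\,de}{\ell(x,e)^2}=k\int_{\partial\Omega}\frac{\mathbf n(s)}{|x-s|^3}\,ds.$$

So $-\nabla V$ is the obstacle force of [1], averaged over the returns of a full scan. By convexity, $(y-x)\cdot\mathbf n(s)\le(s-x)\cdot\mathbf n(s)-d(y)$. Therefore

$$(y-x)\cdot\nabla V(x)\le\frac{2\pi k}{d(x)}-\frac{k\,d(y)}{4d(x)^2}.$$

*Team size and initialization.* Theorem 2 confirms the area rule of [1] up to a factor that does not depend on $R_0$. The exceptional initial states cannot be removed. For example, robots that start at rest on a diameter of a circular room with radial $V$ never leave it. An arbitrarily small random perturbation of the initial state, with a density, avoids the exceptional set almost surely.

## VI. Conclusion

In an obstacle-free convex room with inverse-distance walls and all-pairs repulsion, every stable equilibrium of the potential-field controller follows the equilibrium measure down to the scale of one robot, including at walls and corners. For analytic wall potentials and almost every initial state, this proves the coverage assumption of [1] with the optimal order of robots.

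The results concern the position controller only, and make no claim about the direction controller of [1]. The constants come from a compactness argument, and we give no bound on the deployment time. Interior obstacles, nonconvex rooms and limited sensing range remain open.
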